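# Density estimation using associated kernels when the boundary is uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Associated kernels remove boundary bias by being designed for a boundary known in advance. We determine how much must be known. The density lives on a known bounded region of $\mathbb R^d$, $d\ge2$, and has two bounded derivatives on either side of a hyperplane. The hyperplane is only known to belong to a family with packing numbers $N(r)$. Kernels may vary freely with location but do not depend on the data, and the lower bounds assume that the region contains a fixed box crossed by all the hyperplanes.

The usual mean integrated squared error $O(n^{-4/(d+4)})$ is attainable with signed kernels if and only if $N(r)=O(r^{-d/4})$. For parallel hyperplanes, it is attainable with non-negative kernels if and only if $N(r)=O(r^{-d/(d+3)})$, however irregular the region. On a box, non-negative kernels attain it for every family of upper Minkowski dimension below $1/4$, and $1/4$ is sharp. On a planar rectangle, for every family, one symmetric kernel with a location-dependent full bandwidth matrix comes within a factor $O(\log^3 n)$ of the best non-negative kernel, whereas product kernels can lose a power of $n$.

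**Keywords:** Associated kernel, Boundary bias, Full bandwidth matrix, Linear minimax risk, Minkowski dimension.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from an unknown density $f$ on a region $\Omega\subset\mathbb R^d$, $d\ge2$. A linear estimator of $f$ has the form
$$\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i),$$
where the measurable kernel $K$ may depend on $n$ but not on the data. We call $K$ an associated kernel when every $K_x=K(x,\cdot)$ is a probability density on $\Omega$. Such kernels avoid boundary bias without producing negative estimates (see, for example, Chen, 2000; Bouezmarni and Rombouts, 2010; Kokonendji and Somé, 2018; Ouimet, 2026).

Bandyopadhyay and Modak (2018) compare product kernels with a normal-gamma kernel on $\mathbb R\times[0,\infty)$, and raise the question of full bandwidth matrices. Their kernel has variance $|x_1|b_1+b_1^2$ in the first coordinate, with $b_1$ a bandwidth. It therefore narrows along the line $x_1=0$, where there is no boundary, as well as along the true one. This suggests two questions. In how many places can a single kernel be prepared for a boundary? And what form should it have?

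Earlier work treats the two extremes. Isolated discontinuities and known domains can be handled by local modifications of the kernel (see, for example, Cline and Hart, 1991; Duval and Schmisser, 2024; Bertin and Klutchnikoff, 2026). When an irregularity may occur anywhere, linear estimators lose a power of $n$ (see, for example, Korostelev and Tsybakov, 1993; Donoho et al., 1996). We know of no characterization of the families in between.

Let $\Omega\subset[-L,L]^d$ be a known measurable set of positive volume, and write $x=(x',x_d)$. For $p=(\sigma,\theta)\in[-1,1]^{d-1}\times[-1,1]$, let
$$S_p=\{x:x_d\ge\theta+\sigma\cdot x'\},$$
with boundary hyperplane $\ell_p$. Given a non-empty set $E$ of such $p$, let $\mathcal F(E)$ consist of the densities on $\Omega$ of the form
$$f=g_0+g_11_{S_p},\qquad p\in E,\qquad \|g_0\|_{C^2},\ \|g_1\|_{C^2}\le M.$$
Here $\|g\|_{C^2}$ is the largest supremum norm on $[-L,L]^d$ of the partial derivatives of orders $0,1,2$. The case $g_0=0$ is a support with an uncertain boundary.

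Let $R_n(E)$ be the infimum, over all kernels, of the maximal mean integrated squared error (MISE) over $\mathcal F(E)$. Let $R_n^+(E)$ be the infimum over $K\ge0$. Let $N(r)$ be the largest number of points of $E$ at mutual distances at least $r$ in the maximum norm. Our lower bounds use the condition

**(A)** $\quad\Omega\supset[-1,1]^{d-1}\times[-d-1,d+1]$ and $M\ge3$.

Throughout, $n\ge2$, $|\cdot|$ denotes the volume of a set, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Positive constants $c,C$ may depend on $d,L,M$ and on the fixed parameters of a statement, but not on $n$, $E$ or $\Omega$.

Section 2 deals with signed kernels. Section 3 deals with associated kernels and parallel boundaries. Section 4 treats crossing boundaries and full bandwidth matrices. Section 5 applies the results to a bivariate density with an imprecise threshold, and Section 6 has some concluding remarks. Three geometric arguments are placed in the Appendix.

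## 2 Density estimation using signed kernels

We first record what a small risk implies. Assume (A). For a kernel $K$ with finite maximal MISE $R$ over $\mathcal F(E)$, put $\rho=R+1/n$ and
$$K\phi(x)=\int_\Omega K(x,y)\phi(y)\,dy,\qquad m=K1,\qquad v(x)=\int_\Omega|y-x|^2K(x,y)\,dy.$$
Then
$$\iint K^2\le Cn\rho,\qquad \|K1_{S_p}-1_{S_p}\|^2\le C\rho\quad(p\in E),\qquad \|m-1\|^2+\|v\|^2\le C\rho.\tag{1}$$

To see this, note that $\mathcal F(E)$ contains the uniform densities on $\Omega$ and on $\Omega\cap S_p$. It also contains the normalized version of $2+g$ whenever $\|g\|_{C^2}\le1$. Finite risk at the uniform density forces $K\in L^2(\Omega^2)$, and
$$\mathrm{MISE}=\|Kf-f\|^2+\frac1n\Big\{\iint K(x,y)^2f(y)\,dy\,dx-\|Kf\|^2\Big\}.$$
Both terms are at most $R$, and $\|Kf\|^2\le2R+2\|f\|^2$. This gives the first two bounds. By linearity, $\|K\phi-\phi\|^2\le C\rho$ also holds for $\phi(y)=1$, $y_i$ and $|y|^2$. Since $v$ is a combination of these biases with bounded coefficients, the third bound follows.

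**Theorem 1.** *Let $t\ge d/4$ and $\alpha=1/(1+t)$.*

*(a) If $N(r)\le Ar^{-t}$ for $n^{-\alpha}\le r\le1$, then $R_n(E)\le Cn^{-\alpha}$.*

*(b) Under (A), $R_n(E)=O(n^{-\alpha})$ if and only if $N(r)=O(r^{-t})$ as $r\to0$.*

The value $t=d/4$ corresponds to the usual rate $n^{-4/(d+4)}$.

*Proof.* (a) Choose $\delta=2^{-J}$ with $\delta/2<n^{-\alpha}\le\delta$, and put $r_j=2^{-j}$ for $0\le j\le J$. Select a point of $E$ in each dyadic cube of side $r_j$ that meets $E$. For $p\in E$, let $p_j$ be the point selected in its cube, and set
$$\psi_0=1_{S_{p_0}},\qquad \psi_j=1_{S_{p_j}}-1_{S_{p_{j-1}}}.$$
As $p$ varies, there are at most $Cr_j^{-t}$ different functions $\psi_j$. On $\Omega$, each vanishes outside a slab of thickness $Cr_j$. Also $\|1_{S_p}-\sum_j\psi_j\|^2\le C\delta$.

Put
$$\omega_j=\max\{r_j,(\delta/r_j)^{1/4}\},\qquad h_j=(\delta/r_j)^{1/4}\omega_j^{1/(2d)}.$$
Every fixed positive power of $\omega_j$ has a sum over $j$ that is bounded uniformly in $J$. Let $V$ be spanned by the piecewise affine functions on a grid of mesh $h_0$, together with all products of a $\psi_j$ and a piecewise affine function on a grid of mesh $h_j$. By Taylor's formula, every $f\in\mathcal F(E)$ lies within
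$$C\Big(\sqrt\delta+\sum_jh_j^2\sqrt{r_j}\Big)=C\sqrt\delta\Big(1+\sum_j\omega_j^{1/d}\Big)\le C\sqrt\delta$$
of $V$. Since $t\ge d/4$ and $h_j+r_j\le2\omega_j$,
$$\dim V\le C\sum_jr_j^{-t}h_j^{-d}(h_j+r_j)\le C\delta^{-t}\sum_j\omega_j^{1/2}\le C\delta^{-t}.$$
The kernel of the orthogonal projection on $V$ therefore has MISE at most $C\delta+2Mn^{-1}\dim V\le C\delta$.

(b) We use a width argument, as is customary for linear estimators (see Donoho et al., 1990). Let $r\le1$, and let $p_1,\dots,p_N\in E$ be $r$-separated, with $N=N(r)$. For $a\in\mathbb R^N$ put $Fa=\sum_ja_j1_{S_{p_j}}$. Then (see Appendix A.1)
$$\|Fa\|^2\ge cr|a|^2\quad\text{whenever }\textstyle\sum_ja_j=0.\tag{2}$$

The operator $K$ has $k\le4\iint K^2$ singular values above $1/2$. Consider the vectors $a$ with zero sum for which $Fa$ is orthogonal to the corresponding right singular vectors. They form a space of dimension at least $N-1-k$, on which $\|(I-K)Fa\|\ge\|Fa\|/2$. Computing the Hilbert–Schmidt norm of $(I-K)F$ and using (1),
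$$(N-1-k)cr\le\sum_j\|(I-K)1_{S_{p_j}}\|^2\le CN\rho.$$
Hence, for a small constant $c_0$,
$$\rho\le c_0r\quad\Longrightarrow\quad N(r)\le2+2k\le Cn\rho.\tag{3}$$

If there are kernels with $\rho\le C_1n^{-\alpha}$, apply (3) with the least $n$ for which $C_1n^{-\alpha}\le c_0r$. This gives $N(r)=O(n^{1-\alpha})=O(r^{-t})$. The converse is (a). ∎

## 3 Density estimation using associated kernels

For $K\ge0$, the Cauchy–Schwarz inequality shows that if $K_x$ gives mass at least $c$ to a set $B$, then $\|K_x\|^2\ge c^2/|B|$. We use this repeatedly.

For instance, when $\rho$ is small, (1) gives $m\ge3/4$ and $v\le C\sqrt\rho$ on half of $\Omega$. At these points $K_x$ has mass at least $1/2$ within distance $C\rho^{1/4}$ of $x$. Thus $n\rho\ge c\rho^{-d/4}$, so that, under (A) and for large $n$,
$$R_n^+(E)\ge cn^{-4/(d+4)}.\tag{4}$$

Call $E$ *parallel* if all its members have the same slope $\sigma$.

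**Theorem 2.** *Let $E$ be parallel, $d/(d+3)\le t\le1$ and $\alpha=4/\{4+(d+3)t\}$.*

*(a) If $N(r)\le Ar^{-t}$ for $n^{-\alpha}\le r\le1$, then some associated kernel has maximal MISE at most $Cn^{-\alpha}$ over $\mathcal F(E)$.*

*(b) Under (A), $R_n^+(E)=O(n^{-\alpha})$ if and only if $N(r)=O(r^{-t})$ as $r\to0$.*

Now the usual rate corresponds to $t=d/(d+3)$. Part (a) assumes no regularity of $\Omega$, so taking a single point for $E$ gives the following.

**Corollary 1.** *On every measurable $\Omega\subset[-L,L]^d$ of positive volume, some associated kernel has MISE at most $C(d,L,M)\,n^{-4/(d+4)}$ at all densities $g1_\Omega$ with $\|g\|_{C^2}\le M$.*

Such a region need not contain any ball, so the usual constructions are unavailable. The next lemma replaces them.

**Lemma 1.** *Let $T\subset[-L,L]^d$ have positive volume and lie in a horizontal slab of thickness $s\in[1/n,1]$. There are probability densities $k_x$ on $T$, measurable in $x\in T$, such that, with*
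$$b(x)=\Big|\int(y-x)k_x(y)\,dy\Big|+\int|y-x|^2k_x(y)\,dy,$$
*we have*
$$\int_T\Big\{b(x)^2+\frac{\|k_x\|^2}{n}\Big\}dx\le C\Big\{n^{-\frac4{d+3}}s^{\frac{d-1}{d+3}}+n^{-\frac4{d+4}}s^{\frac{d+2}{d+4}}\Big\}.\tag{5}$$

*Proof.* Lift $T$ to a paraboloid by $\Phi(y)=(y,|y|^2)\in\mathbb R^{d+1}$, as in the construction of Delaunay triangulations. For $h\in\{1,\frac12,\frac14,\dots\}$ put $w=1/(nh^4)$ and
$$Z_h=\Big\{\int_T\Phi k:\ 0\le k\le1/w,\ \int_Tk=1\Big\}.$$
This is a zonoid region in the sense of Koshevoy and Mosler (1997). It is convex and compact, and it is empty when $w>|T|$. Let $G_h$ be the set of $x\in T$ with $\operatorname{dist}(\Phi(x),Z_h)<h^2$. We claim that
$$|T\setminus G_h|\le Cw\,h^{-d}(h+\sqrt s).\tag{6}$$

This is trivial if $w>|T|$. Otherwise, $\Phi(T\setminus G_h)$ is covered by $Ch^{-d}(h+\sqrt s)$ open half-spaces that miss $Z_h$ (see Appendix A.2, with $\varepsilon=h^2$). The preimage in $T$ of each has volume less than $w$. If it did not, the uniform density on that preimage would give a point of $Z_h$ inside the half-space. This proves (6).

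Fix a finite $h^2$-net of $Z_h$ and a density representing each of its points. For $x\in G_h$, one of these densities has $|\int\Phi k-\Phi(x)|\le2h^2$. Since
$$\int|y-x|^2k=\Big(\int|y|^2k-|x|^2\Big)-2x\cdot\int(y-x)k,$$
it satisfies $b(x)\le Ch^2$. It also satisfies $\|k\|^2/n\le h^4$.

Take for $k_x$ the first such density, using the smallest $h$ with $x\in G_h$. Then $x\notin G_{h/2}$. If $x$ lies in no $G_h$, take the uniform density on $T$. These points contribute at most $C|T\setminus G_{1/2}|+1/n$. By (6) and $|T|\le Cs$, the left side of (5) is at most
$$\frac1n+C\sum_h\min\{sh^4,n^{-1}h^{1-d}\}+C\sum_h\min\{sh^4,n^{-1}\sqrt s\,h^{-d}\}.$$
As $d\ge2$, each sum is geometric on both sides of the point where its two entries agree. The sums give the two terms in (5), and the first absorbs $1/n$ because $s\ge1/n$. ∎

*Proof of Theorem 2.* (a) A shear preserves volume and changes $L$ and $M$ by bounded factors, so we may take $\sigma=0$. Choose a dyadic $\delta$ with $\delta/2<n^{-\alpha}\le\delta$.

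Cover $[-L,L]$ by half-open unit intervals. Repeatedly bisect every interval that is longer than $\delta$ and contains an intercept from $E$. This leaves at most $Cs^{-t}$ intervals of each dyadic length $s\in[\delta,1]$. They cut $\Omega$ into slabs, and on each slab of positive volume we use the kernel of Lemma 1.

Let $f\in\mathcal F(E)$. The variance at $x$ is at most $2M\|k_x\|^2/n$. On the slab containing the jump the bias is bounded, and this slab has volume at most $C\delta$. On every other slab, Taylor's formula bounds the bias by $Cb(x)$. Therefore
$$\mathrm{MISE}\le C\delta+Cn^{-\frac4{d+3}}\sum_ss^{\frac{d-1}{d+3}-t}+Cn^{-\frac4{d+4}}\sum_ss^{\frac{d+2}{d+4}-t}.$$

We have $n^{-4}\le\delta^{4+(d+3)t}$. The first sum is dominated by $s=\delta$ and contributes $C\delta$. If $t<(d+2)/(d+4)$, the second contributes $Cn^{-4/(d+4)}\le C\delta$. Otherwise it contributes at most $C\delta^{(d+6-t)/(d+4)}\log(2/\delta)\le C\delta$.

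(b) Let $K\ge0$, and take $N=N(r)\ge2$ intercepts that are $r$-separated. They bound $N-1$ disjoint slabs $T_i$ of $\Omega$, with vertical thicknesses $s_i\ge r$ and volumes at least $s_i$.

By (1), $K1_{T_i}\ge3/4$ on $T_i$ outside a set of volume $C\rho$. At least half of the slabs also satisfy $\int_{T_i}v^2\le C\rho/N$. In these, $v\le N^{-1/2}$ outside a further set of volume $C\rho$. If $\rho\le c_0r$ with $c_0$ small, the remaining points of such a slab have volume at least $s_i/2$.

At a remaining point, Markov's inequality shows that $K_x$ has mass at most $1/4$ beyond distance $2N^{-1/4}$ from $x$. So it gives mass at least $1/2$ to a part of $T_i$ of volume at most $Cs_iN^{-(d-1)/4}$. Thus each of these slabs contributes at least $cN^{(d-1)/4}$ to $\iint K^2$, and
$$\rho\le c_0r\quad\Longrightarrow\quad N(r)^{(d+3)/4}\le Cn\rho.\tag{7}$$
This also holds when $N(r)=1$. We conclude as in Theorem 1. ∎

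## 4 Density estimation using full bandwidth matrices

In this section $\Omega$ is a product of intervals and (A) holds. Fix a bounded symmetric probability density $\kappa$ that vanishes outside the open unit ball. For a measurable field of positive definite matrices $H(x)$, consider
$$K(x,y)=\{\det H(x)\}^{-1/2}\kappa\big(H(x)^{-1/2}(y-x)\big).\tag{8}$$
Let $R_n^{\rm mat}(E)$ be the minimax risk over these kernels.

The window of (8) at $x$ is the open ellipsoid $W_x=\{y:(y-x)^TH(x)^{-1}(y-x)<1\}$. Define its cost by
$$c_p(W)=1\{W\not\subset\Omega\text{ or }W\cap\ell_p\ne\emptyset\}+(\operatorname{diam}W)^4+\frac1{n|W|}.$$
By symmetry and Taylor's formula, the mean squared error at $x$ is at most $Cc_p(W_x)$ for every $f\in\mathcal F(\{p\})$. Hence
$$R_n^+(E)\le R_n^{\rm mat}(E)\le C\Psi_n(E),\qquad \Psi_n(E)=\inf_{H(\cdot)}\ \sup_{p\in E}\int_\Omega c_p(W_x)\,dx.\tag{9}$$

Crossings play no part in Theorem 1, but they matter for non-negative kernels.

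**Theorem 3.** *Let $\Omega$ be a box, assume (A), and let $0<t<1$. For large $n$ the following hold.*

*(a) If $N(r)\le Ar^{-t}$ for $r\le1$, then*
$$R_n^{\rm mat}(E)\le C\big\{n^{-4/(d+4)}+(n^{-1}\log^dn)^{1/(1+dt)}\big\}.$$

*(b) There is a fixed $E$ with $N(r)=O(r^{-t})$ and $R_n^+(E)\ge cn^{-1/(1+dt)}$.*

Thus the usual rate is always attainable when $t<1/4$, and can fail for each $t>1/4$.

*Proof.* (a) Take the hyperplanes of a maximal $\delta$-separated subset of $E$, together with those of the faces of $\Omega$. Call them $\ell_1,\dots,\ell_J$, with unit normals $u_j$. Put $\tau_j(x)=\max\{\operatorname{dist}(x,\ell_j),1/n\}$ and
$$H(x)^{-1}=h^{-2}I+4\sum_j\tau_j(x)^{-2}u_ju_j^T.$$
This is a version of the ellipsoid of Dikin (1967).

Every $y\in W_x$ has $|y-x|<h$ and $|u_j\cdot(y-x)|<\tau_j(x)/2$. For $p\in E$, the set $\ell_p\cap\Omega$ lies within $C\delta$ of some $\ell_j$. So the indicator in $c_p(W_x)$ vanishes unless $x$ is within $C(\delta+1/n)$ of that hyperplane or of a face.

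By the Cauchy–Binet formula, $1/|W_x|$ is at most $C$ times the sum of the absolute determinants of all $d$-subsets of the vectors $e_i/h$ and $2u_j/\tau_j(x)$. Consider an independent subset containing $k$ of the vectors $e_i/h$. Taking its $d$ unit linear forms as coordinates shows that the integral of its absolute determinant is at most $Ch^{-k}(\log n)^{d-k}$. Consequently
$$\Psi_n(E)\le C\big\{\delta+h^4+n^{-1}(h^{-1}+J\log n)^d\big\},\qquad J\le C\delta^{-t}.$$
Take $h=n^{-1/(d+4)}$ and $\delta=(n^{-1}\log^dn)^{1/(1+dt)}$.

(b) For $j\ge1$ put $\delta_j=2^{-j}$, $N_j=\lfloor2^{jt}\rfloor$ and $w_j=N_j\delta_j$. Let $E=\bigcup_jE_j$, where
$$E_j=\big\{(w_je,\,i\delta_j):\ e\in\{0,e_1,\dots,e_{d-1}\},\ 0\le i\le N_j\big\}.$$
The sets with $\delta_j\ge r$ have $O(r^{-t})$ points in all. Those with $2^{-j(1-t)}\le r$ lie within $r$ of the origin. Each remaining set contributes at most $C2^{-j(1-t)}/r$ to $N(r)$, and these contributions sum to $O(r^{-t})$. So $N(r)=O(r^{-t})$.

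Use the coordinates $z_0=x_d/w_j$ and $z_k=z_0-x_k$ for $1\le k<d$. The region $z\in[0,1)^d$ lies in $\Omega$ and has volume $w_j$. The hyperplanes of $E_j$ bound $dN_j$ slabs, which cut this region into $N_j^d$ cells of equal volume.

For each slab $T$, (1) gives $\int_T(K1_{\Omega\setminus T})^2\le C\rho$. Hence, for $x$ in the region but outside a set of volume $CN_j\rho$, we have $m(x)\ge3/4$, and $K_x$ has mass at most $1/(4d)$ outside each of the $d$ slabs containing $x$. Since $K\ge0$, it then gives mass at least $1/2$ to the cell of $x$.

If $\rho\le c_0\delta_j$, this holds on half of the region, and so $\iint K^2\ge N_j^d/8$. Thus $\rho\ge c\min\{\delta_j,\delta_j^{-dt}/n\}$ for every $j$. Choose $\delta_j\asymp n^{-1/(1+dt)}$. ∎

Packing numbers therefore do not determine $R_n^+(E)$. In the bivariate case, the geometric quantity $\Psi_n(E)$ does so up to logarithms.

**Theorem 4.** *Let $d=2$, let $\Omega$ be a rectangle, and assume (A). For every $E$ and all large $n$,*
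$$c(\log n)^{-3}\,\Psi_n(E)\le R_n^+(E)\le R_n^{\rm mat}(E)\le C\Psi_n(E).$$

So no non-negative kernel, however skewed or irregular, improves on the best full bandwidth matrix by more than a factor $C\log^3n$.

The proof uses three known results.

- **Quantitative Helly theorem** (Bárány et al., 1982). If any four or fewer members of a finite family of planar convex sets have an intersection of area at least $a$, then the whole family has an intersection of area at least $ca$.
- **Net theorem** (Haussler and Welzl, 1987). Given a probability measure, a class of sets of bounded VC dimension and $u\in(0,1]$, a sample of size at least $Cu^{-1}\log(2/u)$ meets every member of measure greater than $u$, with probability at least $3/4$.
- **John's theorem.** A centrally symmetric planar convex body contains a concentric ellipse of at least half its area.

It also uses the following lemma (see Appendix A.3).

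**Lemma 2.** *Partition the rectangle $\Omega$ into finitely many convex pieces, and let $P(x)$ be the piece containing $x$. For $1/n\le w\le1$,*
$$\big|\{x:|P(x)\cap(2x-P(x))|<w\}\big|\le C\log n\sum_P\min\{w,|P|\}.$$

*Proof of Theorem 4.* Fix $K\ge0$ with finite risk. By (4) and (9), it suffices to prove $\Psi_n(E)\le C\rho\log^3n$.

Every ellipse contains a concentric one with a rational matrix and at least half its area. All selections below can thus be made measurably from a countable list, at the price of a constant. Let $E_0$ be a maximal $1/n$-separated subset of $E$.

*Step 1: a partition with few pieces.* Let $\pi$ be a probability measure on $E_0$. Fix $u\in[1/n,1]$, and put $h=u^{1/4}$ and $w=1/(nu)$. Draw $J=\lceil Cu^{-1}\log n\rceil$ lines independently from $\pi$. They cut $\Omega$ into convex cells. Let $\Gamma(x)$ be the cell of $x$, let $Q(x,h)$ be the square with centre $x$ and half-side $h$, and put
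$$a(x)=|\Gamma(x)\cap Q(x,h)|.$$

Let $q_p(x)$ be the mass of $K_x$ on the side of $\ell_p$ not containing $x$. By (1), $\|q_p\|^2\le C\rho$. Suppose that $m(x)\ge3/4$, that $v(x)\le h^2/8$, and that $q_p(x)\le1/8$ for every sampled $p$.

Consider the square $Q(x,h)$ and the sampled half-planes containing $x$, all intersected with $\Omega$. Any four of these sets have an intersection of $K_x$-mass at least $1/4$, and hence of area at least $1/(16\|K_x\|^2)$. The Helly theorem gives $a(x)\ge c/\|K_x\|^2$. Bounding the other points by Markov's inequality and (1),
$$\mathbb E\int_\Omega\min\{1,w/a(x)\}\,dx\le C\rho(1+h^{-4}+J+nw)\le C\rho u^{-1}\log n.\tag{10}$$

Now cut the cells into pieces by a square grid of mesh $h$. For a piece $P$ of a cell $\Gamma$, let $P^*$ be the largest piece of $\Gamma$ in the block of nine squares centred on the square of $P$. For $x\in P$ and $y\in P^*$, the convexity of $\Gamma$ gives
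$$a(y)\le|\Gamma\cap Q(x,3h)|\le9a(x)\le81|P^*|.$$
Also $|P|\le|P^*|$, and each $P^*$ serves at most nine pieces. Therefore
$$\sum_P\min\{w,|P|\}\le C\int_\Omega\min\{1,w/a(x)\}\,dx.\tag{11}$$

*Step 2: ellipses with small average cost.* Let $\gamma(x)$ be the infimum of $\int c_p(W)\,\pi(dp)$ over ellipses $W$ centred at $x$. The unit disc shows that $\gamma\le C$.

For an ellipse $W$, the set $\{p:\ell_p\cap W\ne\emptyset\}$ is defined by one quadratic inequality in $p$. These sets have VC dimension at most six. By the net theorem and Markov's inequality, there is a sample with two properties:

- the integral in (10) is at most twice its expectation;
- every ellipse missed by all the sampled lines is met with $\pi$-probability at most $u$.

Fix this sample. If $|P(x)\cap(2x-P(x))|\ge w$, John's theorem gives an open ellipse centred at $x$ inside $P(x)$, with area at least $w/2$ and diameter at most $\sqrt2h$. It lies in $\Omega$ and misses the sampled lines, so $\gamma(x)\le Cu$. Lemma 2, (10) and (11) now yield
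$$|\{\gamma>Cu\}|\le C\rho u^{-1}\log^2n,\qquad 1/n\le u\le1.$$
Integrating in $u$, we find a field of ellipses with
$$\iint c_p(W_x)\,dx\,\pi(dp)\le B:=C\rho\log^3n.$$

*Step 3: one field for all of $E_0$.* Step 2 holds for every $\pi$. By the separating hyperplane theorem in $\mathbb R^{E_0}$, some random field $\widetilde W$, taking finitely many values, satisfies
$$\mathbb E\int c_p(\widetilde W_x)\,dx\le2B\qquad\text{for all }p\in E_0.$$

Fix $x$ in the interior of $\Omega$. Among the lines of $E_0$ and the four side lines of $\Omega$, take those that $\widetilde W_x$ meets with probability at most $1/8$. For each of them, form the open strip between the line and its reflection in $x$. Add to these strips the disc with centre $x$ and radius $\{8\,\mathbb E(\operatorname{diam}\widetilde W_x)^4\}^{1/4}$.

Each of these sets contains $\widetilde W_x$ with probability at least $7/8$. The intersection of any four contains it with probability at least $1/2$, and so has area at least $1/(2\,\mathbb E|\widetilde W_x|^{-1})$. By the theorems of Helly and John, their common intersection contains an ellipse $W_x$ centred at $x$ with $|W_x|^{-1}\le C\,\mathbb E|\widetilde W_x|^{-1}$.

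This ellipse meets a line of $E_0$, or a side line, only if $\widetilde W_x$ does so with probability above $1/8$. Hence $c_p(W_x)\le C\,\mathbb Ec_p(\widetilde W_x)$ for all $p\in E_0$.

*Step 4: from $E_0$ to $E$.* Shrink each $W_x$ about $x$ by the factor $1/2$. For $p\in E$, the set $\ell_p\cap\Omega$ lies within $\eta=C/n$ of some $\ell_{p_0}$ with $p_0\in E_0$. If $W_x\subset\Omega$ misses $\ell_{p_0}$ and $\operatorname{dist}(x,\ell_{p_0})>2\eta$, the shrunken ellipse misses $\ell_p$. Thus $\Psi_n(E)\le CB+C/n$. ∎

Product kernels do not share this property, even when they are signed.

**Proposition 1.** *In the setting of Theorem 4, let $E$ contain infinitely many lines with a common slope $\sigma\ne0$. Then, for infinitely many $n$, every kernel of the form $K(x,y)=k_1(x,y_1)k_2(x,y_2)$ has maximal MISE at least $c_\sigma n^{-1/2}$, where $c_\sigma>0$.*

*Proof.* There are pairs of these lines whose intercepts differ by an arbitrarily small $r>0$. Let $T$ be the part of $\Omega$ between such a pair. If $\rho\le c_0r$, then (1) gives $K1_T\ge1/2$ on a set of area at least $r/2$.

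The vertical and horizontal sections of $T$ have lengths at most $r$ and $r/|\sigma|$. The Cauchy–Schwarz inequality on $T$ therefore gives $|K1_T(x)|\le r|\sigma|^{-1/2}\|K_x\|$, and so $\iint K^2\ge|\sigma|/(8r)$. In all cases, then, $\rho\ge c_\sigma\min\{r,1/(nr)\}$. Take $n=\lfloor r^{-2}\rfloor$. ∎

For example, take the lines $x_2=x_1+2^{-j}$, $j\ge1$. Product kernels cannot attain $o(n^{-1/2})$, whereas a full bandwidth matrix attains $O(n^{-2/3})$ by Theorem 3(a).

## 5 Application

Astronomical samples are usually cut at a threshold. The gamma-ray bursts of Bandyopadhyay and Modak (2018) have durations $T_{90}>2$ seconds, so the edge of $\log_{10}T_{90}$ is at $0.301$. That cut is known exactly, but an instrumental detection limit often is not.

Accordingly, let $d=2$, assume (A), and suppose that the boundary $x_2=\theta$ is known only to satisfy $0\le\theta\le w_n\le1$. Then $E_n=\{0\}\times[0,w_n]$ and $N(r)=1+\lfloor w_n/r\rfloor$. We obtain
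$$R_n^+(E_n)=O(n^{-2/3})\iff w_n=O(n^{-2/5}),$$
$$R_n(E_n)=O(n^{-2/3})\iff w_n=O(n^{-1/3}).$$
Sufficiency follows from Theorem 2(a) with $t=2/5$ and Theorem 1(a) with $t=1/2$. Necessity follows from (7) and (3), with $r$ a large multiple of $n^{-2/3}$.

If the interval of uncertainty is fixed, the same results give
$$R_n^+\asymp n^{-4/9},\qquad R_n\asymp n^{-1/2}.$$
Non-negativity thus costs a power of $n$, although only two derivatives are assumed. For $d\ge4$ the two rates are $n^{-4/(d+7)}$ and $O(n^{-4/(d+4)})$, so a signed kernel attains the usual rate without locating the threshold at all.

The results also limit any given sequence of linear estimators. Consider the set of $p$ for which its maximal MISE over $\mathcal F(\{p\})$ is $O(n^{-4/(d+4)})$. This set is a countable union of sets on which the bound is uniform. By Theorem 1(b), it has Hausdorff dimension at most $d/4$. For non-negative kernels and a fixed slope, Theorem 2(b) gives the bound $d/(d+3)$. In the bivariate case these numbers are $1/2$ and $2/5$, and Cantor sets attain both.

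## 6 Discussion

For densities with two bounded derivatives on a bounded region, a known boundary costs an associated kernel nothing in rate, however irregular it is. An uncertain flat boundary has a cost that is determined by packing numbers for signed kernels, and also for non-negative kernels when the candidates are parallel. On a planar rectangle, the best non-negative kernel can always be replaced by a symmetric one with a full bandwidth matrix, at a logarithmic price.

The lower bounds concern kernels fixed before the data are seen. They do not cover procedures that estimate the boundary or otherwise select the kernel from the data. The kernels of Lemma 1 and Theorem 4 are not given in closed form, and we do not claim that the logarithmic factors in Section 4 are optimal. Lemma 2 uses planarity, and whether Theorem 4 holds for $d\ge3$ remains open.

## Appendix

### A.1

We prove (2) by an inequality of Ingham type. Put $\hat a(\xi)=\sum_ja_je^{-i\xi\cdot p_j}$, and fix $x'\in[-1,1]^{d-1}$. Since $\sum_j a_j=0$, the function $x_d\mapsto\sum_ja_j1_{S_{p_j}}(x',x_d)$ is supported in $[-d,d]$. Its Fourier transform at $\lambda$ is $\hat a(\lambda x',\lambda)/(i\lambda)$. By (A), Plancherel's formula and a change of variables,
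$$\|Fa\|^2\ge\frac1{2\pi}\int_{|\xi'|_\infty\le\xi_d}|\hat a(\xi)|^2\xi_d^{-d-1}\,d\xi.$$

Fix a smooth non-zero function $\chi$ with $0\le\chi\le1$, supported in $[0,1]^{d-1}\times[1,2]$. For $\Lambda>0$, the right side is at least
$$c\Lambda^{-d-1}\int\chi(\xi/\Lambda)|\hat a(\xi)|^2d\xi=c\Lambda^{-1}\sum_{j,k}a_ja_k\hat\chi\big(\Lambda(p_j-p_k)\big).$$
We have $|\hat\chi(z)|\le C|z|^{-d-1}$, and the points are $r$-separated. So the off-diagonal entries in each row have absolute sum at most $C(\Lambda r)^{-d-1}$. This is at most $\hat\chi(0)/2$ when $\Lambda r$ is a large constant, and (2) follows. ∎

### A.2

*Let $\mathcal B\subset\mathbb R^{d+1}$ be a closed box with one thin side of length $s\le1$ and $d$ wide sides of bounded length. Let $Z\subset\mathcal B$ be non-empty, compact and convex, and let $0<\varepsilon\le1$. Then the points of $\mathcal B$ at distance at least $\varepsilon$ from $Z$ are covered by at most*
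$$C\varepsilon^{-(d-1)/2}\big(1+\sqrt{s/\varepsilon}\big)$$
*open half-spaces that miss $Z$.*

For $s=1$ this is the polytope approximation theorem of Dudley (1974). Theorem 2 needs the gain for small $s$.

*Proof.* Choose points $z_1,z_2,\dots\in\mathcal B$ at distance exactly $\varepsilon$ from $Z$, as follows. Let $y_j$ be the point of $Z$ nearest to $z_j$, and put
$$u_j=(z_j-y_j)/\varepsilon,\qquad U_j=\{z:u_j\cdot(z-y_j)>0\}.$$
Each $U_j$ misses $Z$. We require $z_j\notin U_1\cup\dots\cup U_{j-1}$, and continue as long as possible.

When the process stops, the $U_j$ cover all points of $\mathcal B$ at distance $\varepsilon$. They then cover the farther points too, because the segment from such a point to $Z$ passes through distance $\varepsilon$. It remains to bound the number of steps.

Since $u_i\cdot(y_j-y_i)\le0$, the construction gives
$$u_i\cdot(z_i-z_j)\ge0\ \text{ for all }i,j,\qquad u_i\cdot(z_i-z_j)\ge\varepsilon\ \text{ for }i<j.\tag{12}$$
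In particular $|u_i-u_j|\ge c\varepsilon$ for $i\ne j$. So only boundedly many of the unit vectors $u_j$ have all their wide coordinates at most $\varepsilon$ in absolute value.

Classify each other $u_j$ by the index $k$ of its largest wide coordinate in absolute value, by the sign of that coordinate, and by the dyadic $\phi\in(\varepsilon,1]$ with $\phi/2<|u_{jk}|\le\phi$. Within one class put $a_j=u_j/|u_{jk}|$. By (12),
$$(a_i-a_j)\cdot(z_i-z_j)\ge\varepsilon/\phi\qquad(i\ne j),$$
and the $k$th coordinate contributes nothing to this product.

We now use Minty's change of variables for monotone sets. Define $\zeta_j\in\mathbb R^d$ by $\zeta_{jl}=\lambda_lz_{jl}+a_{jl}/\lambda_l$ for $l\ne k$, where $\lambda_l=1$ for a wide coordinate and $\lambda_l=(s\phi)^{-1/2}$ for the thin one. The inequality $(x+y)^2\ge4xy$ gives $|\zeta_i-\zeta_j|^2\ge4\varepsilon/\phi$.

The points $\zeta_j$ lie in a box with $d-1$ bounded sides and one side of length $5\sqrt{s/\phi}$. Hence the class has at most $C(\phi/\varepsilon)^{(d-1)/2}(1+\sqrt{s/\varepsilon})$ members. Since $d\ge2$, summing over the classes gives the result. ∎

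### A.3

We prove Lemma 2. The sets $P\cap(2x-P)$ are Macbeath regions, and the set on which they are small is essentially the wet part studied by Bárány and Larman (1988).

We use the following theorem of Edelsbrunner et al. (1990). Any $D\ge3$ pairwise disjoint compact convex sets in the plane can be enclosed, one in each, in $D$ non-overlapping convex polygons with at most $6D-9$ sides in all.

Put $\Sigma=\sum_P\min\{w,|P|\}$, and let $D\le\Sigma/w$ be the number of pieces of area at least $w$. If $D=0$, then $|\Omega|=\Sigma$ and there is nothing to prove. Otherwise replace each of these pieces by a compact convex subset $P^-$ of its interior, losing a total area of at most $w$. The rest of $\Omega$, say $U$, has area at most $2\Sigma$.

Apply the theorem to the sets $P^-$, adding distant sets if $D<3$. Intersect the polygons with $\Omega$ and triangulate them. We obtain at most $CD$ non-overlapping triangles $\Delta$, each assigned to one set $P^-$, and every $P^-$ is covered by its own triangles. With $e_\Delta=|\Delta\setminus P^-|$, we have $\sum_\Delta e_\Delta\le|U|$. For $x\in\Delta\cap P^-$,
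$$|P\cap(2x-P)|\ge|\Delta\cap(2x-\Delta)|-2e_\Delta.$$

Let $\lambda_1,\lambda_2$ be the two smallest barycentric coordinates of $x$ in $\Delta$. Varying them by at most $\lambda_1/2$ and $\lambda_2/2$ gives a parallelogram inside $\Delta$, symmetric about $x$, of area $2|\Delta|\lambda_1\lambda_2$. Integration in barycentric coordinates then shows that, for $a\ge1/n$,
$$\big|\{x\in\Delta:|\Delta\cap(2x-\Delta)|<a\}\big|\le Ca\log n.$$
Taking $a=w+2e_\Delta$, the set in Lemma 2 has area at most
$$|U|+C\log n\sum_\Delta(w+2e_\Delta)\le C\,\Sigma\log n.\qquad∎$$
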